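# Robustness Certification of Gaussian Networks with General Activation Functions: A Width Threshold under Continuous LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

CROWN certifies a neural network by bounding each activation function with linear or quadratic functions. We determine how much more can be certified in polynomial time for networks of fixed depth with independent Gaussian parameters, width $n$ and input dimension $d=n^\gamma$, $0<\gamma\le1$. Let the activation be smooth, with bounded derivatives, on each side of zero, and let its $k$-th derivative be the first to jump there. Thus $k=1$ for ReLU, $k=2$ for ELU, and $k=\infty$ for tanh, sigmoid and arctan.

For $\ell_p$ perturbations with $p\ge2$ and $n\le d^{k+1-\Omega(1)}$, we give a polynomial-time algorithm that, with high probability, certifies a $1-o(1)$ fraction of the true minimum distortion. If $n\ge d^{k+1+\Omega(1)}$ and continuous learning with errors (CLWE) is hard, every polynomial-time certifier loses a polynomial factor, and ours has the optimal exponent. Under the same assumption, the best fraction for $\ell_1$ is $n^{-1/(2k+2)}$, up to arbitrarily small powers of $n$. In this sense CROWN is optimal for two-layer ReLU networks in $\ell_1$. For $p\ge2$ or $k\ge2$, it can be improved by a polynomial factor in these norms, unconditionally.

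## 1 Introduction

The minimum adversarial distortion of a classifier at an input is the distance to the nearest input with a different prediction. It is NP-hard to compute [2], so scalable methods give a certified lower bound instead. The CROWN framework of Zhang, Weng, Chen, Hsieh and Daniel [1] does this for general activation functions. It encloses each activation between two linear functions, or two quadratic ones in the last hidden layer, and optimizes the resulting bound over an $\ell_p$ ball.

CROWN applies one recipe to ReLU, tanh, sigmoid and arctan, and its authors raise the question of how certification should inform the design of activations. Their step from linear to quadratic bounds suggests a precise version of that question. Does it keep paying to raise the degree? If the gains stop, is the obstacle the method or the activation?

We answer both questions for fixed-depth networks with Gaussian parameters, whose width $n$ is at least the input dimension $d$ and polynomial in it. The answer depends on the order $k$ of the first discontinuous derivative of the activation (Definition 3.1). Our contributions, all holding with high probability in this model, are the following.

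- **An asymptotically exact certifier.** For $p\ge2$ and $n\le d^{k+1-\Omega(1)}$, we certify a $1-o(1)$ fraction of the minimum distortion in polynomial time. In general we certify the fraction $\min\{1,\sqrt d\,n^{-1/(2k+2)}\}$ for $p\ge2$ and $n^{-1/(2k+2)}$ for $p=1$, up to logarithms, when $k$ is finite.
- **A matching lower bound.** Under CLWE, no polynomial-time certifier improves either fraction by a power of $n$. For $p\ge2$, asymptotically exact certification therefore ends at width $d^2$ for ReLU and $d^3$ for ELU. For tanh it is possible at every polynomial width.
- **Unconditional limits for CROWN and its extensions.** Convex single-neuron bounds certify at most the fraction $n^{-1/4}$, up to logarithms. Polynomial bounds of any fixed degree on the last hidden layer cannot pass the threshold $d^{k+1}$, even if the resulting non-convex problem is solved exactly.

## 2 Background and Related Work

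Most hardness results for certification concern worst-case networks. They include NP-hardness [2], a logarithmic inapproximability factor for $\ell_1$ [3], and parameterized lower bounds [4]. Soltanalian [5] shows that exact verification stays hard when noise is added to adversarially chosen parameters. On the algorithmic side, the lines of CROWN can be optimized [6], but Salman et al. [7] find experimentally that even the best convex single-neuron relaxation leaves a large gap, on both trained and random networks. Soletskyi and Dalrymple [8] compare such relaxations with semidefinite bounds for one hidden layer. Higher-order certificates are developed by Singla and Feizi [9] and by Entesari and Fazlyab [10]. Our certifier is also a Taylor model. Its new ingredient is a checkable remainder bound that works up to the computational threshold.

Gaussian networks are known to have nearby adversarial examples [11, 12], including for general activations [13]. Those results bound the distortion from above and do not provide certificates. Our Proposition 3.2 recovers this known scale in the form that we need.

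The closest work to our lower bound is that of Goldwasser, Kim, Vaikuntanathan and Zamir [14]. They plant undetectable backdoors in random Fourier features under CLWE [15], and in one-hidden-layer ReLU networks under sparse PCA. They also observe that undetectable backdoors obstruct certification. Later constructions include [16, 17]. We use their principle, known elsewhere as quiet planting [18]. That periodic CLWE labels correlate with a ReLU was used for hardness of learning by Diakonikolas, Kane and Ren [19]. Certifying moments through matrix inequalities is standard in the sum-of-squares literature [20]. Table 1 compares the known limits.

**Table 1: Limits on robustness certification.**

| Work | Networks | Limit applies to | Type of limit |
|---|---|---|---|
| [2, 3, 4] | worst case, ReLU | all efficient algorithms | worst-case hardness |
| [5] | worst case plus noise, ReLU | complete verifiers | smoothed hardness |
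| [7] | trained or random, ReLU | convex single-neuron bounds | experimental gap |
| [14] | one layer of random features | all efficient algorithms | undetectable backdoor |
| This paper | Gaussian, fixed depth, any order $k$ | all efficient algorithms, under CLWE | matching exponents for $p=1$ and $p\ge2$ |

## 3 How far efficient certification can go

**Overview of our results.** Section 3.1 states the upper and lower bounds. Section 3.2 applies them to the activations named in [1]. Section 3.3 gives limits for convex and polynomial bounds that need no hardness assumption. All proofs are in the appendices.

### 3.1 General framework

**Notations.** Fix a depth $m\ge2$ and $\gamma\in(0,1]$. Let $n\to\infty$ and $d=\lfloor n^\gamma\rfloor$. The layer sizes are $n_0=d$, $n_1=\dots=n_{m-1}=n$ and $n_m=1$. Put
$$\Phi_0(x)=x,\qquad y^{(l)}=W^{(l)}\Phi_{l-1}+b^{(l)},\qquad \Phi_l=\sigma(y^{(l)})\ \ (l<m),\qquad f=y^{(m)}.$$
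The prediction is the sign of $f$. In a *Gaussian network*, the entries of $W^{(l)}$ are $N(0,1/n_{l-1})$, the biases are $N(0,1)$, and all are independent. The data point is any fixed $x_0$ with $\|x_0\|_2\le\sqrt d$.

"With high probability" (w.h.p.) means with probability tending to 1. The letters $c,C$ denote positive constants independent of $n$, and $A\lesssim B$ means $A\le B(\log n)^C$.

**Definition 3.1 (Order of an activation).** An activation $\sigma$ is *admissible* if it is continuous, not affine, and $C^\infty$ on each of $(-\infty,0]$ and $[0,\infty)$, with each derivative of positive order bounded. Its *order* is the least $k\ge1$ with $\sigma^{(k)}(0+)\ne\sigma^{(k)}(0-)$, or $\infty$ if there is none.

All activations below are admissible.

**Input perturbation and minimum distortion.** Write $x=x_0+\sqrt d\,u$, and regard all neuron values as functions of $u$. We measure perturbations by $|u|_p=d^{1-1/p}\|u\|_p$. The ball $|u|_p\le r$ is the $\ell_p$ ball of radius $\epsilon=r\,d^{1/p-1/2}$ around $x_0$. Since $|u|_p$ is nondecreasing in $p$,
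$$\|u\|_1\le|u|_p\le d\|u\|_\infty,\qquad\text{and}\qquad \sqrt d\,\|u\|_2\le|u|_p\ \text{ for }p\ge2 .$$
The minimum distortion is $r^*=\inf\{|u|_p: f(u)f(0)\le0\}$.

**Proposition 3.2 (True distortion).** For a Gaussian network and any $p\in[1,\infty]$, w.h.p. $1/\log n\le r^*\le\log n$.

So a radius in these units is, up to a logarithm, also a fraction of the true distortion.

**Certifiers.** A *certifier* receives a network and $x_0$, and outputs $\hat r\ge0$ with $\hat r\le r^*$. This inequality must hold for **every** network, and for all coin tosses if the certifier is randomized. Only its performance is measured on Gaussian networks. Algorithms read polynomially many bits of each real input. We take $p$ and $\gamma$ rational (or $p=\infty$), and assume that both pieces of $\sigma$ and their derivatives are computable in polynomial time.

The critical radius is
$$\rho_k=d^{\min\{1-1/p,\;1/2\}}\;n^{-1/(2k+2)} .$$

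**Theorem 3.3 (Certified lower bounds).** Let $k\ge1$ be an integer, let $\sigma$ have order at least $k$, and let $p=1$ or $p\ge2$. There is a deterministic polynomial-time certifier with the following guarantees on Gaussian networks.

1. W.h.p. $\hat r\ge\min\{1,\rho_k\}/(\log n)^C$.
2. If $p\ge2$ and $\gamma(k+1)>1$, then w.h.p. $\hat r\ge(1-n^{-c})\,r^*$.

The certifier computes the degree-$k$ Taylor polynomial of $f$ at $x_0$. If a typical neuron moves by $\tau$, the neuron-wise errors average $\tau^{k+1}$ and contribute at most about $\sqrt n\,\tau^{k+1}$ to the output. The difficulty is to certify this for all perturbations at once. For $p\ge2$, a perturbation can move a chosen neuron by $\sqrt d$ times the typical amount, and it can target neurons close to the non-smooth point. We control these effects with matrix inequalities that weight each neuron by its inverse distance to that point.

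**Time complexity.** The running time is $n^{O(k^2)}$. The theorem concerns what is possible in polynomial time, and we do not claim that the algorithm is practical.

**Assumption 3.4 (CLWE).** Let $w$ be uniform on the unit sphere of $\mathbb R^s$. A sample is a pair $(g,\vartheta)$ with $g\sim N(0,I_s)$ and
$$\vartheta=\sqrt{8\pi s}\,\langle w,g\rangle+z \pmod{2\pi},\qquad z\sim N(0,1).$$
Polynomial-size circuits have advantage $o(1)$ in distinguishing polynomially many such samples, with a common $w$, from samples in which $\vartheta$ is uniform and independent of $g$.

This is the problem of Bruna, Regev, Song and Tang [15] with frequency $2\sqrt s$ and noise width $1/\sqrt{2\pi}$, rescaled. They give a quantum reduction to it from approximating worst-case lattice problems within polynomial factors.

**Theorem 3.5 (Limit for all efficient certifiers).** Suppose Assumption 3.4 holds. Let $\sigma$ have finite order $k$, and let $p\in[1,\infty]$ and $\eta>0$. On Gaussian networks, every polynomial-time certifier satisfies $\hat r\le n^\eta\rho_k$ w.h.p.

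The proof hides an oscillation of frequency $\Omega$ in the output weights. At one secret input, its phase lines up with the pre-activations of the last hidden layer. The output there is $\sqrt n$ times a Fourier coefficient of $\sigma$, and a jump in $\sigma^{(k)}$ makes that coefficient of order $\Omega^{-(k+1)}$.

Combining the two theorems with Proposition 3.2 gives the threshold.

**Corollary 3.6 (Width threshold).** Consider Gaussian networks with $p\ge2$ and an activation of finite order $k$. If $\gamma>1/(k+1)$, a polynomial-time certifier achieves $\hat r/r^*\ge1-n^{-c}$ w.h.p. If $\gamma<1/(k+1)$ and Assumption 3.4 holds, every polynomial-time certifier has $\hat r/r^*\le n^{-c}$ w.h.p.

### 3.2 Case studies: ReLU, ELU, tanh, sigmoid and arctan

Table 2 lists the consequences. For smooth activations, Theorem 3.3 applies with any fixed $k$.

**Table 2: Best fraction of the minimum distortion certifiable in polynomial time on Gaussian networks.** Fractions hold up to a factor $n^\eta$, for any $\eta>0$. Optimality in the first two rows assumes CLWE.

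| Activation | Order | $\ell_1$ | $\ell_2$ and $\ell_\infty$ | Fraction $1-o(1)$ for $p\ge2$ |
|---|---|---|---|---|
| ReLU, leaky ReLU | 1 | $n^{-1/4}$ | $\min\{1,(d^2/n)^{1/4}\}$ | $n\le d^{2-\Omega(1)}$ |
| ELU (parameter 1) | 2 | $n^{-1/6}$ | $\min\{1,(d^3/n)^{1/6}\}$ | $n\le d^{3-\Omega(1)}$ |
| tanh, sigmoid, arctan, softplus | $\infty$ | $1$ | $1$ | every polynomial width |

CROWN itself attains the first entry when there is one hidden layer.

**Proposition 3.7.** For two-layer Gaussian ReLU networks and any $p$, w.h.p. CROWN certifies every radius $r\le n^{-1/4}/\log^2n$.

Hence, under CLWE, no polynomial-time method improves the $\ell_1$ radius of CROWN on these networks by a power of $n$. This holds although the true distortion is about $n^{1/4}$ times larger.

### 3.3 Extension to polynomial bounds

We generalize the quadratic bounds of [1, Section 3.3]. A *last-layer relaxation* at radius $r$ chooses functions $h_{L,i}\le\sigma\le h_{U,i}$ for each neuron $i$ of layer $m-1$, valid on the true range of that neuron. Substituting them according to the signs of the output weights gives functions $f^L,f^U$ of $\Phi_{m-2}$. The relaxation *succeeds* if $f^L>0$ on the whole convex hull of $\{\Phi_{m-2}(u):|u|_p\le r\}$, or if $f^U<0$ there.

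This definition grants exact ranges and unlimited computation. A certificate from Fast-Lin, CROWN-Ada, CROWN-general, CROWN-Quad or LP-Full in [1] yields a successful relaxation with convex $h_{L,i}$ and concave $h_{U,i}$.

**Theorem 3.8 (Unconditional limits).** Let $\sigma$ have order $k\le\infty$, let $p\in[1,\infty]$, and fix $j\ge1$. On Gaussian networks, the following hold w.h.p.

1. No last-layer relaxation with convex $h_{L,i}$ and concave $h_{U,i}$ succeeds at any $r\ge n^{-1/4}\log n$.
2. No last-layer relaxation with polynomials of degree at most $j$ succeeds at any $r\ge\rho_{\min\{j,k\}}\log n$.

By part 1, Theorem 3.3 improves on all the methods just listed by a polynomial factor when $p\ge2$, and when $p=1$ and $k\ge2$. By part 2, even non-convex quadratic bounds lose a polynomial factor on tanh networks of width $d^{3+\Omega(1)}$.

## 4 Conclusion

For fixed-depth Gaussian networks and $p=1$ or $p\ge2$, the first discontinuous derivative of the activation determines, under CLWE, the exponent of the best efficiently certifiable radius. Linear bounds already reach this limit for two-layer ReLU networks in $\ell_1$. For smooth activations and $p\ge2$, almost the whole gap between CROWN and the true distortion can be closed. Matching bounds for $1<p<2$ remain open, and our results do not cover growing depth or trained weights.

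## A Proof of Proposition 3.2

We use standard Gaussian and concentration inequalities [21]. Layers are exposed in order. When treating one layer, we condition on earlier layers that satisfy the bounds already proved. Layer superscripts are dropped when clear.

Write $\bar y_i=y_i(0)$, $v=W^{(m)}$, $G=\sqrt d\,W^{(1)}$ and $\phi_l(u)=(\Phi_l(u)/\sqrt{n_l},\,1)$. Then $y_i^{(l)}=\langle a_i^{(l)},\phi_{l-1}\rangle$, where the $a_i^{(l)}$ are independent standard Gaussian vectors whose last coordinate is the bias.

With probability $1-e^{-cn}$ we have $\|G\|\le3\sqrt n$, $\|W^{(l)}\|\le3$ for $l\ge2$, and $\|b^{(l)}\|_2\le2\sqrt n$. Since $\sigma$ is Lipschitz, for all $u,u'$ in the Euclidean unit ball and all $l<m$,
$$\|\phi_l(u)-\phi_l(u')\|_2\le C\|u-u'\|_2,\qquad 1\le\|\phi_l(u)\|_2\le C.\tag{1}$$
In particular $f(0)$ is bounded in probability. Because of the output bias, its density is at most 1.

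**Fact A.1.** Fix a bounded interval $I$ and $c_1>0$. Let $\phi$ have last coordinate 1 and norm at most $C$, and let $\psi$ have last coordinate 0. For a standard Gaussian $a$, there is an event of probability at least $c$, depending only on the weights in $a$, on which:

- $c_1\|\psi\|_2\le|\langle a,\psi\rangle|\le2c_1\|\psi\|_2$;
- the density of $\langle a,\phi\rangle$, given the weights, is at least $c$ on $I$.

*Proof.* The first condition has probability bounded below. At least half of that probability remains if we also require the weight part of $\langle a,\phi\rangle$ to be bounded by a large constant. The independent bias then gives the density bound. ∎

Choose an interval on which $\sigma$ is smooth and $|\sigma'|\ge c$, and let $I$ be its middle third. Apply Fact A.1 with $\phi=\phi_{l-1}(u)$, $\psi=\phi_{l-1}(u')-\phi_{l-1}(u)$ and $c_1$ small. Independently for each neuron, with probability at least $c$, its activations at $u$ and $u'$ differ by at least $c\|\psi\|_2$. A Chernoff bound and induction show that, for each fixed pair in the unit ball, with probability $1-e^{-cn}$,
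$$\|\phi_l(u)-\phi_l(u')\|_2\ge c\|u-u'\|_2\qquad(l<m).\tag{2}$$

**Lemma A.2.** Let $0<r=r(n)\le\log n$. W.h.p. the range of every pre-activation $y_i^{(l)}$, including the output, over $\{d\|u\|_\infty\le r\}$ contains $[\bar y_i-cr,\bar y_i+cr]$.

*Proof.* Take $\lceil e^{c_0d}\rceil$ points of $\{\pm r/d\}^d$ with pairwise Hamming distance at least $d/4$. They have Euclidean norm $r/\sqrt d$ and pairwise distance at least $r/\sqrt d$. Since $d\le n$, for small $c_0$ inequality (2) holds w.h.p. for all pairs.

On these points, $y_i(u)-\bar y_i$ is a centered Gaussian process. Its variances are at most $Cr^2/d$, and its increments have variance at least $cr^2/d$. By Sudakov's inequality and Gaussian concentration, its maximum is at least $cr$ with probability $1-e^{-cd}$. The minimum is symmetric. A union bound over neurons and continuity finish the proof. ∎

Lemma A.2 with $r=\log n$ gives $r^*\le\log n$ w.h.p.

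For the other direction, condition on the hidden layers. By (1) and the Sudakov–Fernique inequality, for $r\le1$ and $g\sim N(0,I_d)$,
$$\mathbb E\sup_{\|u\|_1\le r}|f(u)-f(0)|\le Cr\,\mathbb E\|g\|_\infty\le Cr\sqrt{\log d}.\tag{3}$$
This is $o(1)$ at $r=1/\log n$. Since $f(0)$ has bounded density, $r^*\ge1/\log n$ w.h.p. ∎

## B Proof of Theorem 3.3

We define a list of tests, show that they bound the Taylor remainder of any network, and then show that Gaussian networks pass them.

### B.1 The tests

The certifier outputs 0 if a test fails, if a parameter exceeds $n$ in absolute value, or if a hidden neuron has $|\bar y_i|<n^{-2}$. The last two events have probability $o(1)$. Outside them, the network is smooth near $u=0$.

For $1\le j\le k$, let $P_{i,j}(u)$ and $Q_{i,j}(u)$ be the homogeneous degree-$j$ Taylor terms of $y_i$ and $\sigma(y_i)$. Put $P_i=\sum_{j\le k}P_{i,j}$ and $Q_i=\sum_{j\le k}Q_{i,j}$.

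A *pattern* is a sequence $\pi=(j_1,\dots,j_a)$ with $1\le a\le k$ and entries in $\{1,\dots,k\}$. Put $|\pi|=j_1+\dots+j_a$ and $P_{i,\pi}=P_{i,j_1}\cdots P_{i,j_a}$. Then
$$Q_{i,j}=\sum_{\pi=(j_1,\dots,j_a):\,|\pi|=j}\frac{\sigma^{(a)}(\bar y_i)}{a!}P_{i,\pi},\qquad P^{(l+1)}_{\cdot,j}=W^{(l+1)}Q^{(l)}_{\cdot,j},\tag{4}$$
starting from $P^{(1)}_{\cdot,1}=Gu$ and $P^{(1)}_{\cdot,j}=0$ for $j\ge2$.

The same recursion with tensor products defines tensors $T_{i,j}$ and $T_{i,\pi}=T_{i,j_1}\otimes\dots\otimes T_{i,j_a}$, with $P_{i,\pi}(u)=\langle T_{i,\pi},u^{\otimes|\pi|}\rangle$. We treat tensors as vectors, except that $\|T\|_{\rm op}$ is the spectral norm of an order-$j$ tensor written as a $d\times d^{j-1}$ matrix. Note that $T_{i,\pi}$ does not depend on the bias of neuron $i$.

Let $B_\pi$ be the expectation of $T_{i,\pi}T_{i,\pi}^\top$ when the earlier layers are fixed and the weight row of neuron $i$ is replaced by a fresh Gaussian row. It is defined for every network, and Wick's formula computes it in polynomial time. Let $J^{(l,l')}=\partial y^{(l)}/\partial\Phi_{l'}$ at $u=0$.

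Choose $\theta\in[n^{-1/(150k)},1]$ and put
$$\tau=(\theta/\sqrt n)^{1/(k+1)},\qquad \omega_i=\frac1{\max\{\tau,\min\{|\bar y_i|,1\}\}}\in[1,1/\tau].$$
Then $n\tau^{2k+1}=\theta^2/\tau\ge1$. Let $\Lambda$ be a sufficiently large fixed power of $\log n$. The tests are as follows.

**(T1)** $\|W^{(l)}\|\le\Lambda$ for $l\ge2$. All entries of all $T^{(l)}_{i,j}$ are at most $\Lambda$ in absolute value. In each hidden layer, $\sum_i\omega_i\le\Lambda n$ and $\|J^{(m,l)}\|_\infty\le\Lambda/\sqrt n$, where $J^{(m,l)}$ is viewed as a vector.

**(T2)** In each hidden layer and for each pattern,
$$\sum_i\omega_iT_{i,\pi}T_{i,\pi}^\top\preceq\Lambda\big(nB_\pi+\tau^{-1}d^{|\pi|}I\big).$$

**(T3)** The output tensors satisfy $\|T^{(m)}_{1,j}\|_{\rm op}\le\Lambda d^{j/2-1/4}$ for $2\le j\le k$.

Two more tests are used only when $k=1$.

**(T4)** In each hidden layer, $\sum_iT_{i,\pi}T_{i,\pi}^\top\preceq\Lambda(nB_\pi+d^2I)$ for the additional pattern $\pi=(1,1)$.

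**(T5)** For hidden layers $l'<l$, put $J=J^{(l,l')}$ and $H=J^\top\operatorname{diag}(\omega^{(l)})J$. Then
$$H\preceq\Lambda\big(I+\tau^{-1}\operatorname{diag}(\omega^{(l')})^{-1}\big).$$
Also, some symmetric $H'$ with $\|H'\|\le\Lambda$ differs from $H$ by at most $\Lambda(n\tau)^{-1/2}$ in every entry.

Each test is a direct calculation, an eigenvalue computation or a bounded semidefinite feasibility problem. Gaussian networks will pass with $\Lambda/2$ in place of $\Lambda$, so polynomial precision suffices.

### B.2 The tests bound the remainder

**Lemma B.1.** Suppose a network passes the tests. If $\|u\|_1\le\tau$ or $\|u\|_2\le\min\{\tau,(\log n)/\sqrt d\}$, then
$$|f(u)-f(0)-P^{(m)}_1(u)|\le\Lambda_1\theta,$$
where $\Lambda_1$ is a fixed power of $\log n$, independent of $\theta$ and of the network.

*Proof.* **Step 1: moments.** We claim that in every hidden layer and for every pattern,
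$$\sum_i\omega_iP_{i,\pi}^2\lesssim n\tau^{2\min\{|\pi|,k\}}.\tag{5}$$
If $\|u\|_1\le\tau$, this follows from (T1), because $|P_{i,j}|\le\Lambda\|u\|_1^j$.

Otherwise we use induction on the layer. For a fresh row, $P_{i,j}(u)$ is a centered Gaussian of variance $\lesssim\tau^{2j}$. Indeed, in the first layer the variance is $\|u\|_2^2$ for $j=1$ and 0 for $j\ge2$. In later layers it is $\|Q^{(l-1)}_{\cdot,j}\|_2^2/n$, which is bounded by (4) and the induction hypothesis. By Hölder's inequality, the quadratic form of $B_\pi$ at $u^{\otimes|\pi|}$ is $\lesssim\tau^{2|\pi|}$. Evaluating (T2) at that vector gives
$$\sum_i\omega_iP_{i,\pi}^2\lesssim n\tau^{2|\pi|}+\tau^{-1}(d\|u\|_2^2)^{|\pi|}\lesssim n\tau^{2|\pi|}+\tau^{-1}.$$
Since $\tau^{-1}\le n\tau^{2k}$, this proves (5).

The power $P_i^k$ is a sum of boundedly many $P_{i,\pi}$ with $|\pi|\ge k$. So (5), the bound $\sum_i\omega_i\lesssim n$ and Hölder's inequality give
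$$\sum_i\omega_i|P_i|^a\lesssim n\tau^a\qquad(0\le a\le2k).\tag{6}$$

**Step 2: errors created in one layer.** The function $\sigma^{(k-1)}$ is Lipschitz, and $\sigma^{(k)}$ is bounded and Lipschitz on each side of zero. Taylor's theorem gives
$$\Big|\sigma(\bar y_i+t)-\sum_{a=0}^k\frac{\sigma^{(a)}(\bar y_i)}{a!}t^a\Big|\le C|t|^k\min\big\{1,\ |t|+\mathbf 1[|t|\ge|\bar y_i|]\big\}.\tag{7}$$
By the definition of $\omega_i$, the right side is also at most $C\omega_i|t|^k(\tau+|t|)$.

Put $e_i^0=\sigma(\bar y_i+P_i)-\sigma(\bar y_i)-Q_i$. This is the remainder in (7) at $t=P_i$, plus a bounded linear combination of the $P_{i,\pi}$ with $|\pi|>k$. Each such pattern splits into two nonempty patterns $\pi',\pi''$. By Cauchy–Schwarz and (5),
$$\sum_i|P_{i,\pi}|\lesssim n\tau^{\min\{|\pi'|,k\}+\min\{|\pi''|,k\}}\le n\tau^{k+1}.$$
Together with (5), (6) and (7), this yields
$$\|e^0\|_1\lesssim n\tau^{k+1},\qquad\|e^0\|_2^2\lesssim n\tau^{2k}.\tag{8}$$

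**Step 3: propagation.** Put $R_i=y_i(u)-\bar y_i-P_i$ and $e=e^0+e^1$, where
$$e_i^1=\sigma(\bar y_i+P_i+R_i)-\sigma(\bar y_i+P_i)-\sigma'(\bar y_i)R_i .$$
Then $R^{(1)}=0$ and $R^{(l+1)}=W^{(l+1)}\big(\sigma'(\bar y^{(l)})\odot R^{(l)}+e^{(l)}\big)$. Hence
$$R^{(l)}=\sum_{1\le l'<l}J^{(l,l')}e^{(l')}.\tag{9}$$
We must bound $|R^{(m)}|$. By (T1), it suffices to prove in each hidden layer that
$$\|e\|_1\lesssim n\tau^{k+1}=\theta\sqrt n.\tag{10}$$
Since $|e_i^1|\le C|R_i|$, the recursion also shows that
$$\|R^{(l)}\|_2+\|e^{(l)}\|_2\lesssim\max_{l'}\|e^{0,(l')}\|_2.\tag{11}$$

If $k\ge2$, then $\sigma'$ is Lipschitz, so $|e_i^1|\le C(|P_i|+|R_i|)|R_i|$. By (6), (8) and (11),
$$\|e^1\|_1\lesssim\sqrt n\,\tau\cdot\sqrt n\,\tau^k+n\tau^{2k}\lesssim n\tau^{k+1}.$$
This proves (10) for $k\ge2$.

**Step 4: the case $k=1$.** Here $n^{-19/75}\le\tau\le n^{-1/4}$. The error $e_i$ is exactly the remainder in (7) at $t=\Delta_i:=P_i+R_i$. Therefore $|e_i|\le C\omega_i(\tau^2+\Delta_i^2)$, and
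$$\|e\|_1\lesssim n\tau^2+\sum_i\omega_iR_i^2 .$$
By (9), it remains to show $e^\top He\lesssim n\tau^2$ for each matrix $H$ in (T5), with $e=e^{(l')}$.

In every hidden layer, $\sum_iP_i^4\lesssim n\tau^4+1\le2$. This follows from (T1) or (T4), as in Step 1. Let $\mu=n^{-1/6}$. If $|\bar y_i|\le|P_i|\le\mu$, then $\omega_i\ge1/\mu$. Splitting according to whether $|P_i|\le\mu$, we get from (7)
$$\|e^0\|_2^2\lesssim\sum_iP_i^4+\mu\sum_i\omega_iP_i^2+\mu^{-2}\sum_iP_i^4\lesssim n^{1/3}.$$
By (11), $\|R\|_2^2+\|e\|_2^2\lesssim n^{1/3}$ in every hidden layer.

Now work in layer $l'$ and put $\lambda=n^{-1/10}$. Write $e=e'+e''$, where $e'$ keeps the coordinates with $|\Delta_i|\le\lambda$. If $|\bar y_i|\le\lambda$, then $1/\omega_i\le\lambda$. If instead $|\Delta_i|\le\lambda<|\bar y_i|$, then $e_i^2\le C\Delta_i^4\le C(P_i^4+\lambda^2R_i^2)$. Thus
$$\sum_i(e_i')^2/\omega_i\lesssim\lambda n^{1/3}+1\lesssim n^{7/30}.$$
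On the remaining coordinates, $\max\{|P_i|,|R_i|\}>\lambda/2$ and $|e_i|\le C|\Delta_i|$. Thus
$$\|e''\|_1\lesssim\lambda^{-3}\sum_iP_i^4+\lambda^{-1}\|R\|_2^2\lesssim n^{13/30}.$$
Apply the first part of (T5) to $e'$ and the second to $e''$. Since $H\succeq0$,
$$e^\top He\le2e'^\top He'+2e''^\top He''\lesssim n^{1/3}+\tau^{-1}n^{7/30}+(n\tau)^{-1/2}n^{13/15}.$$
As $\tau\ge n^{-19/75}$, each term is at most $n^{37/75}\le n\tau^2$. This proves (10). ∎

### B.3 Gaussian networks pass the tests

We use two results from Tropp [22].

- For independent bounded symmetric matrices $A_i$ and a fixed symmetric $Z$, we have $\mathbb E\operatorname{tr}\exp(Z+\sum_iA_i)\le\operatorname{tr}\exp(Z+\sum_i\log\mathbb Ee^{A_i})$.
- For fixed $D_1\times D_2$ matrices $X_i$ and independent standard Gaussians $g_i$, we have $\Pr[\|\sum_ig_iX_i\|\ge t]\le(D_1+D_2)e^{-t^2/2V}$, where $V=\max\{\|\sum_iX_iX_i^\top\|,\|\sum_iX_i^\top X_i\|\}$.

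**Lemma B.2.** Let $A_1,\dots,A_n$ be independent $D\times D$ matrices with $0\preceq A_i\preceq LI$. With probability at least $1-1/n$,
$$\sum_iA_i\preceq2\sum_i\mathbb EA_i+L\log(nD)\,I.$$

*Proof.* Scale to $L=1$. Then $\mathbb Ee^{A_i}\preceq I+2\mathbb EA_i$, so $\log\mathbb Ee^{A_i}\preceq2\mathbb EA_i$. With $Z=-2\sum_i\mathbb EA_i$, the first result above bounds the expected trace exponential by $D$. Apply Markov's inequality. ∎

If the norm bounds hold only w.h.p., we apply the lemma to $A_i\mathbf 1[\|A_i\|\le L]$, whose means are no larger.

Given the earlier layers and the weight row, $\bar y_i$ has density at most 1. Averaging over the bias alone therefore gives
$$\mathbb E\,\omega_i\le C\log n,\qquad\mathbb E\,\omega_i^a\le5\tau^{1-a}\quad(a\ge2).\tag{12}$$

**Test (T1).** By (4), each entry of $T^{(l+1)}_{i,j}$ is conditionally a centered Gaussian, with variance $\lesssim1$ by induction. There are polynomially many entries, so w.h.p. all are $\lesssim1$. Markov's inequality and (12) bound $\sum_i\omega_i$.

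Next, $J^{(l,l')}=W^{(l)}M$, where $M$ is determined by the earlier layers and $\|M\|\le C$. So w.h.p. all entries of all these Jacobians are $\lesssim n^{-1/2}$.

**Tests (T2) and (T4).** Apply Lemma B.2 to $A_i=\omega_iT_{i,\pi}T_{i,\pi}^\top$. Its norm is $\lesssim\tau^{-1}d^{|\pi|}$, and (12) gives $\mathbb EA_i\preceq C(\log n)B_\pi$. For (T4), omit $\omega_i$.

**Test (T5).** Let $J_i$ be row $i$ of $J=W^{(l)}M$, and let $K=\operatorname{diag}(\omega^{(l')})^{1/2}$. Take $H'$ to be the expectation of $H$ given the earlier layers. By (12), $0\preceq H'\preceq C(\log n)M^\top M$.

The matrices $A_i=\omega^{(l)}_iKJ_i^\top J_iK$ have norm at most $\tau^{-1}\sum_a\omega_a^{(l')}J_{ia}^2\lesssim\tau^{-1}$. Lemma B.2, followed by conjugation with $K^{-1}$, gives the first part of (T5).

Each entry of $H$ is a sum of $n$ independent terms $\omega_iJ_{ia}J_{ib}$. By (12), their absolute moments of order $q\ge2$ are at most $5\tau^{1-q}q!(C/n)^q$. Bernstein's inequality shows that w.h.p. all entries of $H-H'$ are $\lesssim(n\tau)^{-1/2}$.

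**Test (T3).** We prove by induction on the layer that w.h.p.
$$|\langle T_{i,j},T_{i',j}\rangle|\lesssim d^{j-1/2}\quad(i\ne i'),\qquad\|T_{i,j}\|_{\rm op}\lesssim d^{j/2-1/4}\quad(j\ge2).\tag{13}$$
Both hold in the first layer. Suppose they hold in layer $l$, and put $\Sigma_\pi=n^{-1}\sum_iT_{i,\pi}T_{i,\pi}^\top$. Inner products of tensor products factor, and $d\le n$. Hence
$$\|\Sigma_\pi\|_F^2=n^{-2}\sum_{i,i'}\langle T_{i,\pi},T_{i',\pi}\rangle^2\lesssim d^{2|\pi|}/n+d^{2|\pi|-1}\lesssim d^{2|\pi|-1}.$$
The tensors $T^{(l+1)}_{i,j}$ are conditionally independent centered Gaussians with covariance $\Sigma\preceq C\sum_{|\pi|=j}\Sigma_\pi$. By Bernstein's inequality, their pairwise inner products are $\lesssim\|\Sigma\|_F\lesssim d^{j-1/2}$. This is the first bound in (13).

For the second, (4) writes $T^{(l+1)}_{i,j}$ as a sum of Gaussian matrix series, one for each pattern $\pi=(j_1,\dots)$ with $|\pi|=j$. It suffices to show $V\lesssim d^{j-1/2}$ for each series.

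- If $j_1\ge2$, this follows from $\|T_{i',\pi}\|_{\rm op}\lesssim\|T_{i',j_1}\|_{\rm op}\,d^{(j-j_1)/2}\lesssim d^{j/2-1/4}$.
- If $\pi=(1,\pi')$, the matrix of $T_{i',\pi}$ is $T_{i',1}T_{i',\pi'}^\top$. So $V\lesssim d^{j-1}\|\Sigma_{(1)}\|+d\|\Sigma_{\pi'}\|\lesssim d^{j-1/2}$.

This proves (13), whose case $l=m$ is (T3).

### B.4 The certified radius

**Part 1.** Take $\theta=1/(\Lambda_1\log n)$. Let $r$ be the smaller of $1/(k\Lambda\log n)$ and $\tau$ if $p=1$, and the smaller of $1/(k\Lambda\log n)$ and $\tau\sqrt d$ if $p\ge2$. If the tests pass, Lemma B.1 applies on the ball $|u|_p\le r$ and gives
$$|f(u)-f(0)|\le\Lambda\sum_{j=1}^kr^j+\Lambda_1\theta\le2/\log n .$$
The certifier outputs $r$ if the tests pass and $|f(0)|>3/\log n$, and outputs 0 otherwise. This is always sound. On Gaussian networks it outputs $r\ge\min\{1,\rho_k\}/(\log n)^C$ w.h.p.

**Part 2.** Since $\gamma(k+1)>1$, we can take $\theta=n^{-c}$ with $c$ so small that $\tau\ge(\log n)/\sqrt d$. Lemma B.1 then applies on $|u|_p\le\log n$. By (T3), the Taylor terms of degree at least 2 are $\lesssim d^{-1/4}$ on this ball. So the tests certify
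$$|f(u)-f(0)-\langle\nabla f(0),u\rangle|\le\zeta:=n^{-c'}\qquad\text{for }|u|_p\le\log n .$$
Let $N$ be the norm of $\nabla f(0)$ dual to $|\cdot|_p$. If the tests pass and $|f(0)|>\zeta$, output
$$\hat r=\min\{\log n,\ (|f(0)|-\zeta)/N\},$$
which is sound. The same linear approximation and Proposition 3.2 give $r^*\le\min\{\log n,(|f(0)|+\zeta)/N\}$ w.h.p. Also $|f(0)|\ge\sqrt\zeta$ w.h.p. Hence $\hat r/r^*\ge1-2\sqrt\zeta$.

When both parts apply, the certifier returns the larger output. ∎

## C Proof of Theorem 3.5

Put
$$\Omega=\frac{n^{1/(2k+2)}}{\log n},\qquad s=\lfloor n^{\eta'}\rfloor,\qquad\eta'=\min\Big\{\frac\eta2,\frac\gamma2,\frac1{8k+8}\Big\},\qquad\lambda=\frac{s\log n}\Omega .$$
Then $\Omega\lambda^{3/2}\le n^{-c}$. Let $\beta=\sigma^{(k)}(0+)-\sigma^{(k)}(0-)\ne0$.

**Lemma C.1.** If $Y\sim N(0,\nu^2)$ with $1\le\nu\le C$, then, uniformly in $\nu$, as $t\to\infty$,
$$\mathbb E\big[\sigma(Y)e^{\mathrm itY}\big]=\Big(\frac{\mathrm i}t\Big)^{k+1}\Big(\frac\beta{\nu\sqrt{2\pi}}+O(1/t)\Big).$$

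*Proof.* Let $\psi$ be $\sigma$ times the density of $Y$. Its derivatives of order below $k$ are continuous, and $\psi^{(k)}$ jumps by $\beta/(\nu\sqrt{2\pi})$ at zero. On each half-line, its derivatives up to order $k+2$ are bounded and integrable, uniformly in $\nu$. Integrate by parts $k+2$ times on each half-line. ∎

Let $E$ be a $d\times s$ matrix with orthonormal columns, chosen as follows. For $p\le2$, use the first $s$ coordinate vectors. For $p>2$, use the normalized indicators of $s$ disjoint blocks of size $\lfloor d/s\rfloor$. In both cases,
$$|Et|_p\le C\sqrt s\;d^{\min\{1-1/p,1/2\}}\|t\|_2.\tag{14}$$

**Lemma C.2.** Let $A_l$ be the derivative of $t\mapsto\phi_l(Et)$ at 0. In a Gaussian network, w.h.p. for all $l<m$ we have $A_l^\top A_l\succeq cI$ and
$$\|\phi_l(Et)-\phi_l(0)-A_lt\|_2\lesssim\lambda^{3/2}\qquad\text{whenever }\|t\|_1\le\lambda .$$

*Proof.* Both claims are immediate for $l=0$. For $l\ge1$, the rows of $A_l$ are $n^{-1/2}\sigma'(\bar y_i)a_i^\top A_{l-1}$, followed by a zero row. By (1), $\|A_{l-1}\|\le C$.

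Fact A.1 with $\psi=A_{l-1}t$ gives $\mathbb E[A_l^\top A_l]\succeq cA_{l-1}^\top A_{l-1}$. Each entry of $A_l^\top A_l$ has variance at most $C/n$, and $s^2=o(n)$. The first claim follows by Chebyshev's inequality in the Frobenius norm.

For the second, w.h.p. all entries of all $a_i^\top A_{l-1}$ are at most $\log n$ in absolute value. So the linear shifts $a_i^\top A_{l-1}t$ are at most $\lambda\log n$. W.h.p. only $\lesssim n\lambda$ neurons have $|\bar y_i|\le\lambda\log n$. Linearizing $\sigma$ at these shifts costs $\lesssim\lambda$ for each of those neurons and $\lesssim\lambda^2$ for each other neuron. After division by $\sqrt n$, the error vector has norm $\lesssim\lambda^{3/2}$. The error inherited from layer $l-1$ grows by at most a constant factor, by the norm bounds preceding (1). ∎

**The reduction.** We are given $n$ samples $(g_i,\vartheta_i)$ in dimension $s$. Note that $n$ is polynomial in $s$.

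Draw the first $m-2$ layers and the output bias from the Gaussian model. Write $\phi=\phi_{m-2}$, and take the polar decomposition $A_{m-2}=US$. Here $U$ has orthonormal columns, and $\|S^{-1}\|\le C$ w.h.p. by Lemma C.2.

Independently draw standard Gaussian vectors $a_i'$, a uniform sign $\chi$, and variables $\xi_i$ distributed as the length of a standard Gaussian in $\mathbb R^2$. Define the last hidden layer and the output weights by
$$a_i=Ug_i+(I-UU^\top)a_i',\qquad v_i=\frac{\chi\,\xi_i}{\sqrt n}\cos\Big(\vartheta_i+\Omega\langle a_i,\phi(0)\rangle-\frac{(k+1)\pi}2\Big).$$
Run the certifier on this network. Accept if $\hat r>n^\eta\rho_k$ and $\chi\beta f(0)<0$.

**Uniform samples.** The $a_i$ are independent standard Gaussians. The angles inside the cosines are uniform modulo $2\pi$ and independent of all the other variables drawn. So the $v_i$ are independent $N(0,1/n)$. The network is exactly Gaussian and is independent of $\chi$. The acceptance probability is therefore
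$$\tfrac12\Pr[\hat r>n^\eta\rho_k]-o(1).$$

**CLWE samples.** Condition on $w$, $\chi$ and the first $m-2$ layers. Put
$$\delta=\sqrt{8\pi s}/\Omega,\qquad t^*=\delta S^{-1}w,\qquad u^*=Et^* .$$
Then $\|t^*\|_1\le Cs/\Omega\le\lambda$. By (14), $|u^*|_p\le Cs(\log n)\rho_k<n^\eta\rho_k$.

Let $\tilde\phi=\phi(0)+\delta Uw=\phi(0)+A_{m-2}t^*$. Since $U^\top a_i=g_i$,
$$\vartheta_i+\Omega\langle a_i,\phi(0)\rangle=\Omega\langle a_i,\tilde\phi\rangle+z_i\pmod{2\pi}.$$
Lemma C.2 gives $\|\tilde\phi-\phi(u^*)\|_2=o(1/\Omega)$. Write $\tilde\phi=\alpha\phi(u^*)+\phi_\perp$ with $\phi_\perp\perp\phi(u^*)$, and put $\nu=\|\phi(u^*)\|_2\in[1,C]$. Then $\alpha=1+o(1)$ and $\Omega\|\phi_\perp\|_2=o(1)$.

The pre-activation $Y_i=\langle a_i,\phi(u^*)\rangle$ is $N(0,\nu^2)$. The variables $Y_i$, $\langle a_i,\phi_\perp\rangle$, $z_i$ and $\xi_i$ are independent, and $\mathbb E\xi_i=\sqrt{\pi/2}$. By Lemma C.1,
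$$\begin{aligned}\mathbb E\sum_iv_i\sigma(Y_i)&=\chi\sqrt{\frac{\pi n}2}\;e^{-(1+\Omega^2\|\phi_\perp\|_2^2)/2}\,\operatorname{Re}\Big(\mathrm i^{-(k+1)}\,\mathbb E\big[\sigma(Y_1)e^{\mathrm i\alpha\Omega Y_1}\big]\Big)\\&=(1+o(1))\,\frac{\chi\beta}{2\nu\sqrt e}\,(\log n)^{k+1}.\end{aligned}$$
The summands are independent, with total variance $O(1)$. So w.h.p. $\chi\beta f(u^*)>0$.

On this event, $\chi\beta f(0)<0$ implies $\hat r\le r^*\le|u^*|_p<n^\eta\rho_k$, because the certifier is sound on every network. The acceptance probability is therefore $o(1)$.

Comparing the two cases, Assumption 3.4 forces $\Pr[\hat r>n^\eta\rho_k]=o(1)$.

**Precision.** The circuit is given $n$ and polynomially many bits of $x_0$ as advice. It rejects if $S$ is ill-conditioned, if a nominal pre-activation is within $n^{-2}$ of zero, or if its working precision does not determine a bit requested by the certifier. Otherwise polynomial precision suffices for all steps. For uniform samples the parameters are Gaussian, so these rejections have probability $o(1)$. For CLWE samples they only lower the acceptance probability. ∎

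## D Proofs of Proposition 3.7 and Theorem 3.8

**Proof of Proposition 3.7.** Put $r_0=n^{-1/4}/\log^2n$ and let $r\le r_0$. W.h.p. all entries of $G$ and $\sqrt n\,v$ are at most $\log n$ in absolute value. Each pre-activation interval then has half-width at most $r_0\log n$. W.h.p. at most $Cnr_0\log n$ neurons have $|\bar y_i|\le r_0\log n$.

For those neurons, both lines of CROWN are within $2r_0\log n$ of ReLU on the interval. For the others they are exact. So the two linear output bounds differ from $f$ on the ball by at most $C\sqrt n\,r_0^2\log^3n=o(1)$. By (3) and the bounded density of $f(0)$, w.h.p. both have the sign of $f(0)$ throughout the ball. ∎

For Theorem 3.8, let $\Delta_t^{j+1}$ be the forward difference of order $j+1$ with step $t$, and put $k'=\min\{j,k\}$.

**Lemma D.1.** There is a bounded interval $I$ such that $\int_I|\Delta_t^{j+1}\sigma(y)|\,dy\ge c|t|^{k'+1}$ for all small $|t|$.

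*Proof.* Changing the sign of $t$ only translates the integrand, so take $t>0$.

Suppose $k>j$. Then $\sigma\in C^j$. It is not a polynomial, because it is Lipschitz and not affine. So $\sigma^{(j+1)}$ is bounded away from zero on some interval avoiding 0. On a smaller interval, the difference is at least $ct^{j+1}$ in absolute value.

Suppose $k\le j$, and let $\beta$ be the jump of $\sigma^{(k)}$. Near zero, $\sigma(y)$ equals a polynomial of degree at most $k$ plus $\beta y_+^k/k!+O(|y|^{k+1})$. The difference annihilates the polynomial. For $y\in[-(j+\frac12)t,-jt]$, it therefore equals $\beta(y+(j+1)t)^k/k!+O(t^{k+1})$. This is at least $ct^k$ in absolute value, on an interval of length $t/2$. ∎

**Convex bounds.** By Lemma A.2, w.h.p. each range in layer $m-1$ contains $[\bar y_i-t,\bar y_i+t]$, where $t=cn^{-1/4}\log n$. Put
$$D_i=\tfrac12\big(\sigma(\bar y_i-t)+\sigma(\bar y_i+t)\big)-\sigma(\bar y_i).$$
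Validity and convexity give $h_{L,i}(\bar y_i)\le\sigma(\bar y_i)+\min\{0,D_i\}$. Likewise $h_{U,i}(\bar y_i)\ge\sigma(\bar y_i)+\max\{0,D_i\}$. At the point $\Phi_{m-2}(0)$ we therefore have
$$f^L\le f(0)-\sum_i(-v_iD_i)_+,\qquad f^U\ge f(0)+\sum_i(v_iD_i)_+ .$$
By Lemma D.1 with $j=1$, each sum has mean at least $c\sqrt n\,t^2\ge c\log^2n$. Each has variance $O(1)$. So w.h.p. $f^L<0<f^U$ at this point, for every choice of bounds. This proves part 1.

**Polynomial bounds.** Let $\delta=n^{-1/(2k'+2)}\log n$. Take $u_0=(\delta,0,\dots,0)$ if $p\le2$, and $u_0=(\delta/\sqrt d)(1,\dots,1)$ otherwise. Then $\|u_0\|_2=\delta$ and $|u_0|_p=\rho_{k'}\log n$.

Let $Z_0,\dots,Z_{j+1}$ be equally spaced points on the segment from $\Phi_{m-2}(0)$ to $\Phi_{m-2}(u_0)$. They lie in the convex hull used by the relaxation. The pre-activation of neuron $i$ at $Z_a$ is $\bar y_i+at_i$, which lies in the true range of that neuron. By (1) and (2), $t_i$ is a centered Gaussian with standard deviation between $c\delta$ and $C\delta$.

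Give $Z_a$ the weight $2^{-j}\binom{j+1}a$. The even and odd indices define two probability measures $\mu_+$ and $\mu_-$. They give the same mean to every polynomial in $a$ of degree at most $j$. The common mean of $h_{L,i}$ is thus at most the smaller of the two means of $\sigma$, and the common mean of $h_{U,i}$ is at least the larger.

Let $\bar\mu=(\mu_++\mu_-)/2$, and let $F$ be the network output as a function of $\Phi_{m-2}$. Summing over neurons gives
$$\mathbb E_{\bar\mu}f^L\le\mathbb E_{\bar\mu}F-\Gamma,\qquad\mathbb E_{\bar\mu}f^U\ge\mathbb E_{\bar\mu}F+\Gamma,\qquad\Gamma=2^{-j-1}\sum_i|v_i|\,\big|\Delta_{t_i}^{j+1}\sigma(\bar y_i)\big| .$$
Given the first $m-2$ layers, each $F(Z_a)$ has second moment $O(1)$. By Fact A.1 and Lemma D.1, $\Gamma$ has mean at least $c\sqrt n\,\delta^{k'+1}\ge c\log^2n$. Its variance is $O(1)$. So w.h.p., for every choice of polynomials, $f^L$ is negative at some $Z_a$ and $f^U$ is positive at some $Z_a$. This proves part 2. ∎
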